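# WHAT PENALIZED PSEUDO LIKELIHOOD ESTIMATES IN HIGH DIMENSIONS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Penalized pseudo likelihood was designed for density estimation in many dimensions, but its convergence theory holds the dimension $d$ fixed. We determine what it estimates as $d\to\infty$ and $n/d\to\infty$, for the two-way ANOVA model with bounded kernels, uniform marginals, and all nonconstant terms penalized. For weakly dependent variables and $\log n=o(d)$, the estimate at every smoothing parameter is asymptotically proportional to the array of pairwise kernel covariances. Squared error projection then measures marginal rather than conditional dependence. For weakly dependent Markov fields with bounded potentials on chains, lattices, and similar graphs, we find the limit at all sample sizes: the solution path follows its population version until a relative entropy reaches $\log n$, and afterwards changes only in scale. In a cubic spline example, projection accepts a graph consisting solely of false edges when $\log n=o(d)$, and consistency has a sharp threshold at $\log n\approx0.549d$. For independent, identically distributed blocks of variables, periodic cubic splines, and $d\le n\le\exp(d^{1/15})$, cross-validation removes almost all dependence from the fit.

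*Key words and phrases:* Cross-validation, graphical models, phase transition, pseudo likelihood, relative entropy, squared error projection.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations from a density $p$ on a $d$-dimensional product domain. To fit a functional ANOVA model to $\log p$ without $d$-dimensional integration, Jeon and Lin (2006) minimized the penalized pseudo likelihood

$$\frac1n\sum_{i=1}^ne^{-\eta(X_i)}+\int\eta(x)\rho(x)dx+\frac\lambda2J(\eta)\tag{1.1}$$

and took the estimate proportional to $e^{\hat\eta}\rho$. Here $\rho$ is a product density and $J$ is a roughness penalty. Gu, Jeon, and Lin (2013), hereafter GJL, built $\rho$ from the marginals and supplied a cross-validation score, convergence rates for fixed $d$, and a squared error projection that turns the fit into a graph. They suggested that the projection stays informative about conditional independence when the fit itself is inaccurate.

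Suppose that the fit is inaccurate because $d$ is large. What is it then close to, and which graph does it draw?

We answer this for the two-way model with uniform marginals and a quadratic penalty on every nonconstant term. Let $\hat g_\lambda$ be the nonconstant part of the fit and $g_\lambda$ its population version. Let $K(\lambda)$ be the relative entropy, with respect to $p$, of the density proportional to $e^{-g_\lambda}p$. This increases as $\lambda$ decreases, and we let $\lambda_n$ be the point at which it reaches $\log n$, or zero if it never does. For weakly dependent Markov fields with bounded potentials, on graphs that can be cut cheaply into small pieces, Theorem 2 shows that

$$\lambda\hat g_\lambda\approx\begin{cases}\lambda g_\lambda,&\lambda\ge\lambda_n,\\ \lambda_ng_{\lambda_n},&\lambda<\lambda_n,\end{cases}\tag{1.2}$$

uniformly in $\lambda$, provided $n/d\to\infty$. The error is $o_p(d)$ in $J$, the signal being typically of order $d$. We say that the path *freezes* at $\lambda_n$: less smoothing inflates the fit but does not change its shape.

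When $\log n=o(d)$, the path freezes at its very beginning, and only weak dependence is needed (Theorem 1). Each fitted interaction is then, up to a common factor and a negligible total error, the kernel covariance of its two variables. Theorem 3 gives an example in which the resulting graph has only false edges, whatever $\lambda$ is used. Theorem 4 shows, for independent blocks of variables and a wide range of $n$, that the score of GJL responds by shrinking the fit almost entirely back to $\rho$.

With the constant profiled out, (1.1) is a variational density ratio criterion of the kind studied by Nguyen, Wainwright, and Jordan (2010). Its entropy dual appears in Glaser, Arbel, and Gretton (2021), who showed that the value of such a criterion passes from a Kullback–Leibler divergence to a maximum mean discrepancy as $\lambda\to\infty$. In high dimensions we find the latter end imposed at every $\lambda$. Bach (2026) derived limits for the ridge estimate in a Gaussian location model, with $n$ proportional to the dimension and the divergence held fixed; here the divergence grows with $d$. Banzato et al. (2025) characterized when estimates of this type exist. Lee et al. (2023) proved that the large-$n$ error constant of noise contrastive estimation can be exponential in $d$.

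The comparison of $\log n$ with a relative entropy is familiar from random polytopes (Dyer, Füredi, and McDiarmid (1992)), importance sampling (Chatterjee and Diaconis (2018)), and variational bounds on information (McAllester and Stratos (2020)). The idea of freezing comes from the random energy model of Derrida (1981). To our knowledge, earlier work does not identify the fitted function, or its graph, below such a threshold.

Section 2 sets up the model and its dual. The limits of the solution path are derived in Section 3 and applied to squared error projection in Section 4. The example is in Section 5, cross-validation is treated in Section 6, and Section 7 concludes.

## 2. Preliminaries

We write $P$ for the law of the data, $P_n$ for the empirical law, $Qf$ for $\int f\,dQ$, and $L$ for $\log n$. Positive constants $c,C$ may change from line to line and do not depend on $n$ or $d$.

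### 2.1. The model space

**Assumption A.1** The density $p$ on $[0,1]^d$ has uniform marginals, and $\rho=1$. For each $j$, $\mathcal H_j$ is a separable reproducing kernel Hilbert space on $[0,1]$ whose members integrate to zero, with a measurable kernel satisfying $R_j(x,x)\le1$.

Other continuous marginals reduce to this case by the probability integral transform, if the side conditions are taken with respect to the marginals. Our main example is the periodic cubic spline,

$$R(x,y)=\frac{90}{\pi^4}\sum_{l\ge1}l^{-4}\cos2\pi l(x-y),\tag{2.1}$$

for which $R(x,x)=1$ and the squared norm is a multiple of $\int(f'')^2$. The ordinary cubic spline also qualifies once its linear term is penalized.

Put $\phi_j=R_j(x_j,\cdot)$, and define

$$\mathcal G=\bigoplus_j\mathcal H_j\oplus\bigoplus_{j<k}(\mathcal H_j\otimes\mathcal H_k),\qquad\xi(x)=\big((\phi_j)_j,(\phi_j\otimes\phi_k)_{j<k}\big).$$

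Then $g(x)=\langle g,\xi(x)\rangle$ for $g\in\mathcal G$, $\|\xi\|\le d$, and $\rho\xi=0$. With $J(g)=\|g\|^2$, the minimizer of (1.1) is $\hat g_\lambda+\log P_ne^{-\hat g_\lambda}$, where $\hat g_\lambda$ minimizes the profile functional

$$\log P_ne^{-g}+\frac\lambda2\|g\|^2.\tag{2.2}$$

Let $\Delta=P\xi$. Its main effects vanish, and $\Delta_{jk}=P(\phi_j\otimes\phi_k)$ is the kernel cross-covariance of variables $j$ and $k$. The number $\|\Delta_{jk}\|^2$ is the independence criterion of Gretton et al. (2005). For cubic splines it is zero exactly when the two variables are *marginally* independent.

### 2.2. The dual problem

For probability measures $Q$ and $\Pi$, define

$$H^\Pi_\lambda(Q)=\lambda\,\mathrm{KL}(Q\|\Pi)+\tfrac12\|Q\xi\|^2.$$

The functional $\log\Pi e^{-g}+\lambda\|g\|^2/2$ is continuous and strongly convex, so it has a unique minimizer $g_\lambda$. Put

$$u_\lambda=\lambda g_\lambda,\qquad dQ_\lambda\propto e^{-g_\lambda}d\Pi,\qquad K(\lambda)=\mathrm{KL}(Q_\lambda\|\Pi).$$

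**Lemma 1.** *The following hold for any $\Pi$.*

(i) *$u_\lambda=Q_\lambda\xi$, and $H^\Pi_\lambda(Q)\ge H^\Pi_\lambda(Q_\lambda)+\frac12\|Q\xi-u_\lambda\|^2$ for all $Q$.*

(ii) *$\|u_\lambda-u_\tau\|^2\le(\tau-\lambda)\{K(\lambda)-K(\tau)\}$. The function $K$ is continuous, nonincreasing, and tends to zero at infinity.*

(iii) *For $a>0$, let $\tau=\lambda\vee\inf\{s>0:K(s)\le a\}$. Then $Q_\tau$ minimizes $H^\Pi_\lambda(Q)$ subject to $\mathrm{KL}(Q\|\Pi)\le a$.*

**Proof.** Setting the gradient to zero gives $u_\lambda=Q_\lambda\xi$. Next,

$$\lambda\{\mathrm{KL}(Q\|\Pi)-K(\lambda)\}=\lambda\,\mathrm{KL}(Q\|Q_\lambda)-\langle u_\lambda,Q\xi-u_\lambda\rangle,$$

and adding $\frac12\|Q\xi\|^2-\frac12\|u_\lambda\|^2$ gives (i). Taking $Q=\Pi$ shows that $K(\lambda)\le\|\Pi\xi\|^2/(2\lambda)$.

Apply (i) at $\lambda$ with $Q=Q_\tau$ and at $\tau$ with $Q=Q_\lambda$, and add. This gives the inequality in (ii), hence the monotonicity of $K$ and the continuity of $g_\lambda$ and $K$.

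For (iii), note that $K(\tau)=a$ if $\tau>\lambda$. Any feasible $Q$ therefore has

$$H^\Pi_\lambda(Q)\ge H^\Pi_\tau(Q)-(\tau-\lambda)a\ge H^\Pi_\tau(Q_\tau)-(\tau-\lambda)a=H^\Pi_\lambda(Q_\tau).\qquad\square$$

From now on, unadorned symbols refer to $\Pi=P$ and hats refer to $\Pi=P_n$. Let $K_0=\mathrm{KL}(\rho\|P)$. Comparison with $P$, $\rho$, and $P_n$ in (i) gives

$$\lambda K(\lambda)+\tfrac12\|u_\lambda\|^2\le\min\{\tfrac12\|\Delta\|^2,\lambda K_0\},\qquad\lambda\hat K(\lambda)+\tfrac12\|\hat u_\lambda\|^2\le\tfrac12\|P_n\xi\|^2.\tag{2.3}$$

The letter $W$ denotes a reweighting of the sample, with weights $w_i\ge0$ summing to one.

**Lemma 2.** *Every $W$ has $\mathrm{KL}(W\|P_n)\le L$. For a fixed bounded $f$ and $t>0$, with probability at least $1-e^{-t}$, all $W$ satisfy*

$$Wf\le\mathrm{KL}(W\|P_n)+\log Pe^f+t.$$

**Proof.** The first claim is $\sum_iw_i\log(nw_i)\le\log n$. For the second, combine the entropy inequality $Wf\le\mathrm{KL}(W\|P_n)+\log P_ne^f$ with Markov's inequality for $P_ne^f$. $\square$

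## 3. Asymptotics of the Solution Path

### 3.1. Subexponential sample sizes

Weak dependence enters through the following condition, in which $C_0$ does not depend on $d$.

**Assumption A.2** One has $\max_j\sum_{k\ne j}\|\Delta_{jk}\|\le C_0$. Any bounded $f$ whose oscillation in $x_j$ is at most $c_j$, for each $j$, satisfies $\log Pe^{f-Pf}\le C_0\sum_jc_j^2$.

This holds for independent blocks of bounded size, by the bounded differences inequality. It also holds for Markov chains with transition densities bounded away from zero, for which $\|\Delta_{jk}\|$ decays geometrically in $|j-k|$; see Paulin (2015) for the concentration bound. Under A.2, $\|\Delta\|^2\le Cd$.

Let $Y=\langle\Delta,\Delta-\xi\rangle$. It has $PY=0$ and oscillation at most $2C_0$ in each coordinate, so $\log Pe^{sY}\le Cds^2$. For any $Q$,

$$\|Q\xi-\Delta\|^2=\|Q\xi\|^2-\|\Delta\|^2+2QY.\tag{3.1}$$

Fix $\kappa>0$ and apply Lemma 2 with $f=(\kappa/d)^{1/2}Y$ and $t=\kappa$. By (2.3) and (3.1), with probability at least $1-e^{-\kappa}$,

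$$\|\hat u_\lambda-\Delta\|^2\le C\sqrt{d\kappa}+\|P_n\xi\|^2-\|\Delta\|^2\quad\text{whenever }\hat K(\lambda)\le\kappa.\tag{3.2}$$

The entropy inequality under $P$ likewise gives

$$\|u_\lambda-\Delta\|^2\le C\sqrt{d\kappa}\quad\text{whenever }K(\lambda)\le\kappa.\tag{3.3}$$

Also,

$$\|P_n\xi\|^2-\|\Delta\|^2=\|P_n\xi-\Delta\|^2-2P_nY=O_p\big(d^2/n+\sqrt{d/n}\big).$$

Since $\hat K(\lambda)\le L$ for every $\lambda$, taking $\kappa=L$ proves our first result.

**Theorem 1.** *Under A.1 and A.2, as $n\to\infty$,*

$$\sup_{\lambda>0}\|\lambda\hat g_\lambda-\Delta\|^2=O_p\big(\sqrt{d\log n}+d^2/n\big).$$

*The bound is $o_p(d)$ when $n/d\to\infty$ and $\log n=o(d)$.*

The supremum covers every data-driven choice of $\lambda$. GJL also reweight the ANOVA terms by a second pass, following Gu and Wahba (1991). A pass of this kind does not help. Index the terms by $\beta$, take $\hat u=\hat u_\lambda$ from any first pass, and set $\theta_\beta=\|\hat u_\beta\|^2\le1$. Let $\check g_\lambda$ minimize (2.2) with $\|g\|^2$ replaced by $\sum_\beta\|g_\beta\|^2/\theta_\beta$.

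**Corollary 1.** *Under A.1 and A.2, if $n/d\to\infty$ and $\log n=o(d)$, then*

$$\sum_\beta\big\|\lambda\check g_{\lambda,\beta}-\|\Delta_\beta\|^2\Delta_\beta\big\|^2=o_p(d),$$

*uniformly in the smoothing parameters of both passes.*

**Proof.** Write $\langle a,b\rangle_\theta=\sum_\beta\theta_\beta\langle a_\beta,b_\beta\rangle$. Lemma 1, applied to the features $\theta_\beta^{1/2}\xi_\beta$, gives $\lambda\check g_{\lambda,\beta}=\theta_\beta W\xi_\beta$ for some $W$ with $\|W\xi\|_\theta\le\|P_n\xi\|_\theta$. As in (3.1),

$$\|W\xi-\Delta\|_\theta^2\le o_p(d)+2\langle\Delta,\Delta-W\xi\rangle_\theta.$$

Let $\theta^*_\beta=\|\Delta_\beta\|^2$. Theorem 1 gives $\|\theta-\theta^*\|_2\le2\|\hat u-\Delta\|=o_p(\sqrt d)$. Replacing $\theta$ by $\theta^*$ in the last inner product changes it by at most $2\|\theta-\theta^*\|_2\|\Delta\|=o_p(d)$. After the replacement, Lemma 2 bounds it above by $O_p(\sqrt{dL})$, exactly as for $Y$. The norm in the statement is at most $\|W\xi-\Delta\|_\theta+\|\theta-\theta^*\|_2$, which is $o_p(\sqrt d)$. $\square$

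### 3.2. Block approximation

Larger samples require an assumption on the graph.

**Assumption A.3** Up to a constant, $\log p=\sum_j\psi_j(x_j)+\sum_{(j,k)\in E}\psi_{jk}(x_j,x_k)$, where all potentials are bounded by $C_0$ and $|E|\le C_0d$. For every $\epsilon>0$ there is an $\ell$, free of $d$, such that the vertices split into blocks of size at most $\ell$ with at most $\epsilon d$ edges between blocks.

The condition on $E$ holds for chains, boxes in a fixed lattice, and trees of bounded degree. The potentials need not lie in $\mathcal G$, and they need not be small. For instance, A.2 and A.3 both hold for Markov chains with transition densities bounded above and away from zero. Under A.3, $K_0\le Cd$.

Define

$$\lambda_n=\inf\{\lambda>0:K(\lambda)\le L\},\qquad G(\lambda)=H_\lambda(Q_{\lambda\vee\lambda_n}).$$

By Lemma 1(iii), $G(\lambda)$ is the least value of $H_\lambda$ over laws within relative entropy $L$ of $P$. We show that reweightings of the sample do as well. The difficulty is that $Q_\lambda$ contains interactions between all pairs, so its likelihood ratio is not known to concentrate. We replace it by a product over blocks.

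**Lemma 3.** *Assume A.1–A.3, and let $d\to\infty$ with $L\ge\gamma d$ for a fixed $\gamma>0$. For each fixed $\lambda>0$,*

$$\min_W\hat H_\lambda(W)\le G(\lambda)+o_p(d).$$

**Proof.** Fix $\epsilon\in(0,\gamma/4)$. Below, $C$ may depend on $\lambda$ and $\gamma$, but not on $\epsilon$.

*Step 1: cutting the graph.* By A.3, deleting the potentials between suitable blocks $B$ of size at most $\ell$ gives a product law $P'=\bigotimes_BP'_B$ with $|\log dP/dP'|\le\epsilon d$. Put $t=4\epsilon d/L$. By convexity, the mixture $(1-t)Q_{\lambda\vee\lambda_n}+tP$ has relative entropy at most $L-3\epsilon d$ with respect to $P'$. Its value of $H^{P'}_\lambda$ is at most

$$G(\lambda)+\tfrac t2\|\Delta\|^2+\lambda\epsilon d\le G(\lambda)+C\epsilon d.$$

Lemma 1(iii), applied to $P'$, now supplies $\tau\ge\lambda$ and a law $dQ\propto e^{-g}dP'$ with $\tau g=u=Q\xi$, for which

$$\kappa:=\mathrm{KL}(Q\|P')\le L-3\epsilon d,\qquad\lambda\kappa+\tfrac12\|u\|^2\le G(\lambda)+C\epsilon d\le Cd.\tag{3.4}$$

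*Step 2: making the blocks independent.* Let $Q'=\bigotimes_BQ_B$ be the product of the block marginals of $Q$. The chain rule gives $\sum_B\mathrm{KL}(Q_B\|P'_B)\le\kappa$.

Let $\Phi=(\phi_j)_j$, $v=Q\Phi$, and $M=Q(\Phi\otimes\Phi)$. The operators $M$ and $M-v\otimes v$ are positive semidefinite, and $\|M\|_{\rm HS}^2\le d+2\|u\|^2$. Hence

$$\|v\|^2\le\|M\|_{\rm op}\le C\sqrt d.\tag{3.5}$$

The means $Q\xi$ and $Q'\xi$ differ only at pairs in different blocks, where $M_{jk}$ is replaced by $v_j\otimes v_k$. Write $\sum'$ for the sum over ordered pairs of this kind, and put $S=\sum'\|v_j\otimes v_k\|^2\le\|v\|^4$. Then

$$\sum{}'\langle M_{jk},v_j\otimes v_k\rangle=Q\langle v,\Phi\rangle^2-\sum_BQ\langle v_B,\Phi_B\rangle^2\ge S-\ell\|v\|^2.$$

Expanding $\sum'\|M_{jk}-v_j\otimes v_k\|^2\ge0$ gives $S\le\sum'\|M_{jk}\|^2+2\ell\|v\|^2$. Consequently

$$\|Q'\xi\|^2\le\|u\|^2+C\ell\sqrt d.\tag{3.6}$$

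*Step 3: concentration of the likelihood ratio.* Since $M^2\preceq\|M\|_{\rm op}M$ and $\operatorname{tr}M_{jj}\le1$, (3.5) gives $\sum_k\|M_{jk}\|^2\le C\sqrt d$. The oscillation of $g$ in $x_j$ is therefore at most

$$2\tau^{-1}\Big(\|v_j\|+\sum_{k\ne j}\|M_{jk}\|\Big)\le Cd^{3/4}.$$

Because $P'$ is a product, $Z_B=\log dQ_B/dP'_B$ has oscillation at most $b=C\ell d^{3/4}$. Since $P'_Be^{Z_B}=1$, it follows that $|Z_B|\le b$. The inequality $z\log z\ge-1/e$ gives $Q|Z_B|\le\mathrm{KL}(Q_B\|P'_B)+1$, so

$$\sum_BQZ_B^2\le b(\kappa+d)\le Cbd.$$

The $Z_B$ are independent under $Q'$, and their means sum to at most $\kappa$. By Bernstein's inequality, the event $\Omega=\{\sum_BZ_B\le\kappa+\epsilon d\}$ satisfies $Q'(\Omega^c)\le\exp(-c_\epsilon d^{1/4})$ for some $c_\epsilon>0$.

*Step 4: rejection sampling.* On $\Omega$, $dQ'/dP\le h:=e^{\kappa+2\epsilon d}$. Retain each observation independently with probability $h^{-1}I_\Omega\,dQ'/dP$. The number $N$ retained is binomial with mean $nQ'(\Omega)/h$, and $n/h\ge e^{\epsilon d}$ by (3.4). Thus $N\ge n/(4h)$ with probability tending to one.

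Given their indices, the retained points are independent with law $Q'(\cdot\mid\Omega)$. For $W$ uniform on them,

$$\mathrm{KL}(W\|P_n)\le\kappa+2\epsilon d+\log4,\qquad\|W\xi-Q'\xi\|\le O_p(d/\sqrt N)+2d\,Q'(\Omega^c)=o_p(1).$$

With (3.4) and (3.6), this yields $\hat H_\lambda(W)\le G(\lambda)+C\epsilon d+o_p(d)$. As $\epsilon$ was arbitrary, the lemma follows. $\square$

### 3.3. Freezing

We now prove (1.2). Assume A.1–A.3, with $d\to\infty$ and $n/d\to\infty$. Passing to subsequences, it suffices to treat the cases $L=o(d)$ and $L\ge\gamma d$. In the first case, Theorem 1 and (3.3) put both $\hat u_\lambda$ and $u_{\lambda\vee\lambda_n}$ within squared distance $o_p(d)$ of $\Delta$, uniformly in $\lambda$.

Suppose then that $L\ge\gamma d$, so that $\lambda_n\le C$ by (2.3). Fix $\delta>0$ with $1/\delta$ an integer.

For $\lambda\ge1/\delta$, (2.3) shows that $K(\lambda\vee\lambda_n)$ and $\hat K(\lambda)$ are at most $C\delta d$, with probability tending to one. By (3.2) and (3.3), uniformly over such $\lambda$,

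$$\|\hat u_\lambda-u_{\lambda\vee\lambda_n}\|^2\le C\sqrt\delta\,d+o_p(d).\tag{3.7}$$

For smaller $\lambda$, use the finite grid $\lambda'\in\{0,\delta,2\delta,\dots,1/\delta\}$, and put $\tau=\lambda'\vee\lambda_n$. Suppose first that $\tau>0$. Apply Lemma 2 with $f=-g_\tau$ and $t=\sqrt d$, noting that $\log Pe^{-g_\tau}=-K(\tau)-\langle g_\tau,u_\tau\rangle$. With probability tending to one, all $W$ satisfy

$$\tau\,\mathrm{KL}(W\|P_n)\ge\tau K(\tau)-\langle u_\tau,W\xi-u_\tau\rangle-\tau\sqrt d.$$

Add $\frac12\|W\xi\|^2$ to both sides, and subtract the inequality

$$(\tau-\lambda')\mathrm{KL}(W\|P_n)\le(\tau-\lambda')L=(\tau-\lambda')K(\tau).$$

The result is

$$\hat H_{\lambda'}(W)\ge G(\lambda')+\tfrac12\|W\xi-u_\tau\|^2-\tau\sqrt d.\tag{3.8}$$

If $\tau=0$, (3.8) holds trivially with the conventions $u_0=0$ and $G(0)=0$.

In either case $G(\lambda'+\delta)\le G(\lambda')+\delta K_0$. For $\tau>0$, use $Q_\tau$ as a competitor, noting that $K(\tau)\le K_0$; for $\tau=0$, use (2.3). Lemma 3 then gives, uniformly over $\lambda'<\lambda\le\lambda'+\delta$,

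$$\hat H_{\lambda'}(\hat Q_\lambda)\le\min_W\hat H_\lambda(W)\le\min_W\hat H_{\lambda'+\delta}(W)\le G(\lambda')+\delta K_0+o_p(d).$$

Comparison with (3.8) yields $\|\hat u_\lambda-u_\tau\|^2\le2\delta K_0+o_p(d)$. Also $\|u_{\lambda\vee\lambda_n}-u_\tau\|^2\le2\delta K_0$, by Lemma 1(ii), or by (2.3) if $\tau=0$. Since $K_0\le Cd$, (3.7) holds for all $\lambda>0$. Letting $\delta\to0$ completes the proof of the main theorem.

**Theorem 2.** *Under A.1–A.3, as $d\to\infty$ and $n/d\to\infty$,*

$$\sup_{\lambda>0}\big\|\lambda\hat g_\lambda-(\lambda\vee\lambda_n)\,g_{\lambda\vee\lambda_n}\big\|^2=o_p(d).$$

If $\log n\ge\mathrm{KL}(\rho\|P)$, then $\lambda_n=0$ and the sample follows the whole population path.

## 4. Squared Error Projection

Let $\tilde V(g)=\int g^2$ for $g\in\mathcal G$. The ANOVA terms are orthogonal in $L_2$, so $\tilde V(g)\le\|g\|^2$. Projection onto the model with all main effects and interaction graph $F$ simply deletes the other interactions. The diagnostic of GJL is therefore

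$$r(F;g)=\frac{\sum_{(j,k)\notin F}\tilde V(g_{jk})}{\tilde V(g)}.$$

The graph $F$ is accepted when this ratio is small, about 2–3% in their examples.

The ratio is unchanged by rescaling $g$. The square roots of its numerator and denominator are seminorms bounded by $\|g\|$. Theorems 1 and 2 thus have the following consequence.

**Corollary 2.** (i) *Under A.1 and A.2, if $n/d\to\infty$, $\log n=o(d)$, and $\tilde V(\Delta)\ge cd$, then*

$$\sup_{\lambda>0}\max_F|r(F;\hat g_\lambda)-r(F;\Delta)|=o_p(1).$$

(ii) *Under the conditions of Theorem 2, if $\inf_{\lambda>0}\tilde V(u_{\lambda\vee\lambda_n})\ge cd$, the same holds with $u_{\lambda\vee\lambda_n}$ in place of $\Delta$.*

In case (i), the limiting strength of the pair $(j,k)$ is proportional to $\tilde V(\Delta_{jk})$. This quantity depends only on the bivariate marginal of the pair, with no adjustment for the other variables.

## 5. An Example

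Use the kernel (2.1), and let $d=3m$. The variables form $m$ independent triples, each with density

$$I_0(2)^{-2}\exp\{2\cos2\pi(x_1-2x_2)+2\cos2\pi(x_3-2x_2)\},$$

where $I_l$ is the modified Bessel function. Assumptions A.1–A.3 hold. The model is correctly specified, since $\log p$ differs by a constant from some $g_0\in\mathcal G$, and $\tilde V(g_0)\asymp d$.

The true graph $E$ has the edges $(1,2)$ and $(2,3)$ in each triple. Let $F_0$ consist of the remaining pair $(1,3)$ in each triple, so that every edge of $F_0$ is false. Note that $K_0=\gamma_*m$, where $\gamma_*=2\log I_0(2)\approx1.648$.

**Theorem 3.** *In this example, let $m\to\infty$ with $n/d\to\infty$.*

(i) *If $\log n=o(d)$, then with probability tending to one, $r(F_0;\hat g_\lambda)<0.016$ and $r(E;\hat g_\lambda)>0.984$ for all $\lambda>0$.*

(ii) *If $\limsup m^{-1}\log n<\gamma_*$, there is a $c>0$ such that, with probability tending to one, $r(E;\hat g_\lambda)\ge c$ and $\tilde V(\hat g_\lambda-g_0)\ge cd$ for all $\lambda>0$.*

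(iii) *If $\liminf m^{-1}\log n\ge\gamma_*$, there is a deterministic sequence of smoothing parameters along which $\|\hat g_\lambda-g_0\|^2=o_p(d)$ and $r(E;\hat g_\lambda)=o_p(1)$.*

**Proof.** Put $a_l=I_l(2)/I_0(2)$, which decreases in $l\ge1$, with $a_1=0.6977\ldots$. Up to a common factor, the nonzero Fourier coefficients of $\Delta$ are as follows, for $l\ne0$:

- $\Delta_{12}$ has coefficient $2^{-4}l^{-8}a_{|l|}$ at frequency $(l,-2l)$, and $\Delta_{23}$ is its mirror image;
- $\Delta_{13}$ has coefficient $l^{-8}a_{|l|}^2$ at frequency $(l,-l)$.

Components joining different triples vanish. Hence

$$\frac{\tilde V(\Delta_{12})+\tilde V(\Delta_{23})}{\tilde V(\Delta_{13})}\le\frac{2^{-7}\sum_{l\ge1}l^{-16}}{a_1^2}<0.0161.$$

This gives $r(F_0;\Delta)=1-r(E;\Delta)<0.0159$, and (i) follows from Corollary 2(i).

For the other parts, consider the population path for one triple, marked by a superscript $\circ$. The density and the norm are invariant under exchange of $x_1$ and $x_3$. They are also invariant under

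$$(x_1,x_2,x_3)\mapsto(x_1+2t,\ x_2+t,\ x_3+2t)\pmod 1.$$

By uniqueness, $g^\circ_\lambda$ has the same invariances. So it has no main effects, and $Q^\circ_\lambda$ has uniform marginals. The sum of $m$ copies of $g^\circ_\lambda$ therefore solves the full stationarity equation $\lambda g=Q\xi$. It equals $g_\lambda$, and $K(\lambda)=mK^\circ(\lambda)$.

We need two facts about this path. First, $g^\circ_\lambda\to g_0^\circ$ in norm as $\lambda\to0$. To see this, let $\Lambda(g)=\log P^\circ e^{-g}$. Then $\Lambda(g)-\Lambda(g_0^\circ)=\log\int e^{g_0^\circ-g}\ge0$, with equality only at $g_0^\circ$. Optimality of $g_\lambda^\circ$ gives $\|g^\circ_\lambda\|\le\|g_0^\circ\|$ and $\Lambda(g_\lambda^\circ)\to\Lambda(g_0^\circ)$. Weak convergence implies bounded pointwise convergence, so every weak limit point is $g_0^\circ$. The norm bound makes the convergence strong. In particular, $K^\circ(0+)=\gamma_*$.

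Second, $u^\circ_{\lambda,13}\ne0$ for every $\lambda>0$. Otherwise the invariances would give $Q^\circ_\lambda$ a density $h(x_1-2x_2)h(x_3-2x_2)$, with $h$ a density on the circle. The Fourier coefficients of $u^\circ_{\lambda,13}=Q^\circ_\lambda(\phi_1\otimes\phi_3)$ at $(l,-l)$ would be positive multiples of $|\hat h(l)|^2$, forcing $h=1$. Then $u_\lambda^\circ=0$, so $P^\circ=Q_\lambda^\circ$ would be uniform, which it is not.

In case (ii), the first fact gives $\lambda_n\ge\tau_0$ for some fixed $\tau_0>0$ and all large $m$. The map $\tau\mapsto u^\circ_\tau$ is continuous on $[\tau_0,\infty]$, with value $\Delta^\circ$ at infinity. Its $(1,3)$ component never vanishes there, so $\tilde V(u^\circ_{\tau,13})$ is bounded away from zero. Corollary 2(ii) gives $r(E;\hat g_\lambda)\ge c$. The bound on the error follows from

$$\tilde V(\hat g_\lambda-g_0)\ge\max\Big[r(E;\hat g_\lambda)\tilde V(\hat g_\lambda),\ \big\{\tilde V(g_0)^{1/2}-\tilde V(\hat g_\lambda)^{1/2}\big\}^2\Big].$$

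In case (iii), the second fact and (2.3) give $K^\circ(\lambda)<\gamma_*$ for each $\lambda>0$, so $\lambda_n\to0$. Theorem 2 gives $\|\hat g_\lambda-g_\lambda\|^2=o_p(d)$ for each fixed $\lambda$. Let $\lambda\to0$ sufficiently slowly and use the first fact. $\square$

Thus, when $\log n=o(d)$, a 2% rule accepts a graph with no true edge and rejects the true graph. The threshold for consistency is $\log n=\gamma_*d/3\approx0.549d$.

The problem itself is easy. Thresholding the norms $\|P_n(\phi_j\otimes\phi_k)\|$ identifies the triples once $n/\log d\to\infty$, and each triple can then be fitted separately.

## 6. Smoothing Parameter Selection

Let $w_i$ be the weights of $\hat Q_\lambda$, and put $\xi_i=\xi(X_i)$. In our notation, the score (3.4) of GJL is

$$\mathrm{CV}(\lambda)=1+\log P_ne^{-\hat g_\lambda}+\alpha\sum_iw_i(e^{s_i}-1),\qquad s_i=\frac{a_i}{1-a_i}.$$

Here $\alpha>0$ is fixed, $a_i=w_i\langle\xi_i,A^{-1}\xi_i\rangle$, and $A=\sum_jw_j\xi_j\otimes\xi_j+\lambda I$. The limit $\lambda=\infty$ corresponds to the fit $\rho$, with $\mathrm{CV}(\infty)=1$.

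**Theorem 4.** *Use the kernel (2.1). Suppose the variables form $m$ independent copies of a fixed block. Let the block density have uniform marginals, be bounded above and away from zero, and have at least one dependent pair. Let $m\to\infty$ with $d\le n\le\exp(d^{1/15})$. Then, with probability tending to one,*

$$\mathrm{CV}(\lambda)>1\quad\text{for all }\ 0<\lambda\le\lambda_*:=\sqrt d/\log^5n.$$

*Consequently, any minimizer $\hat\lambda$ of the score on $(0,\infty]$ satisfies $J(\hat g_{\hat\lambda})=O_p(\log^{10}n)=o_p(d)$.*

Since $\log p$ has variance of order $d$ under $\rho$, the cross-validated fit captures a vanishing fraction of it.

**Proof.** All events below have probability tending to one and do not depend on $\lambda$. Put $N_0=d^{3/2}L^3$.

*Step 1: some weight is at least $1/N_0$.* This is trivial if $n\le N_0$. Otherwise put $\kappa=\log(nL/N_0)\in[\log L,L]$. By (3.1),

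$$\hat H_\lambda(W)=\lambda\,\mathrm{KL}(W\|P_n)+\tfrac12\|\Delta\|^2-WY+\tfrac12\|W\xi-\Delta\|^2.$$

The variable $Y$ is a sum of $m$ independent copies of a bounded, centered, nondegenerate variable. Its variance is $\sigma^2\asymp d$, and $\log Pe^{sY}\le\frac12\sigma^2s^2(1+Cs)$ for $0<s\le1$.

If $\max_iw_i\le1/N_0$, then $\mathrm{KL}(W\|P_n)\le\kappa-\log L$. Lemma 2, with $f=\sqrt{2\kappa}\,Y/\sigma$ and $t=\log L$, shows that all such $W$ satisfy

$$\hat H_\lambda(W)\ge\tfrac12\|\Delta\|^2-\sigma\sqrt{2\kappa}-CL.\tag{6.1}$$

We construct a better $W$. Let $\Omega=\{Y\ge\sigma\sqrt{2\kappa+2}\}$. Cramér's theorem states that $P(Y\ge\sigma z)$ is asymptotic to the standard normal tail probability at $z$ when $0\le z=o(m^{1/6})$ (Feller (1971, Sec. XVI.7)). Hence $nP(\Omega)\ge cN_0L^{-3/2}$. In particular, $P(\Omega)\ge1/n$ for large $m$.

A sum $T$ of $m$ independent, centered, bounded Hilbert space vectors satisfies $P(\|T\|>t)\le2e^{-ct^2/m}$ (Pinelis (1994)). Writing $P_\Omega=P(\cdot\mid\Omega)$, Jensen's inequality gives $P_\Omega\|T\|^2\le CmL$.

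The blocks are exchangeable under $P_\Omega$, so their centered within-block features have a common mean $\mu$. Taking $T$ to be the sum of these features gives $m\|\mu\|^2\le CL$. Similarly, with $\Phi_B=(\phi_j)_{j\in B}$, the tensors $\Phi_B\otimes\Phi_{B'}$ for $B\ne B'$ have a common mean $M$, and

$$m(m-1)\|M\|\le P_\Omega\Big\|\sum_B\Phi_B\Big\|^2+d\le CmL.$$

It follows that $\|P_\Omega\xi-\Delta\|^2\le CL^2$.

Let $W'$ be uniform on the observations in $\Omega$, of which there are at least $cN_0L^{-3/2}$. Given their indices, they are independent with law $P_\Omega$. So $\|W'\xi-\Delta\|^2=O_p(\sqrt d\,L^{-3/2}+L^2)$, and for $\lambda\le\lambda_*$,

$$\hat H_\lambda(W')\le\tfrac12\|\Delta\|^2-\sigma\sqrt{2\kappa+2}+\lambda_*L+O_p(\sqrt d\,L^{-3/2}+L^2).\tag{6.2}$$

The gap $\sigma(\sqrt{2\kappa+2}-\sqrt{2\kappa})$ is at least $c\sqrt{d/L}$, which dominates the remainders in (6.1) and (6.2). Therefore, for all $\lambda\le\lambda_*$, the largest weight $w_i$ of the minimizer $\hat Q_\lambda$ is at least $1/N_0$. It is also at least $1/n$.

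*Step 2: that observation has high leverage.* The Sherman–Morrison formula and the Cauchy–Schwarz inequality give, for any nonzero $h\in\mathcal G$,

$$s_i=w_i\big\langle\xi_i,(A-w_i\xi_i\otimes\xi_i)^{-1}\xi_i\big\rangle\ge\frac{w_ih(X_i)^2}{\sum_{j\ne i}w_jh(X_j)^2+\lambda\|h\|^2}.\tag{6.3}$$

Put $S_{ij}=\sum_kR(X_{ik},X_{jk})$, so that $|\langle\xi_i,\xi_j\rangle|\le|S_{ij}|+(S_{ij}^2+d)/2$. Given $X_i$, for $j\ne i$, $S_{ij}$ is a sum of $m$ independent, centered, bounded terms. Hoeffding's inequality and a union bound give $\max_{i\ne j}|\langle\xi_i,\xi_j\rangle|\le CdL$.

Take $h=\xi_i$ in (6.3), noting that $\|\xi_i\|^2=d(d+1)/2$ and $L^2\le\lambda_*$. For the largest weight and $\lambda\le\lambda_*$,

$$s_i\ge\frac{cw_id^2}{L^2+\lambda}\ge cL^2.\tag{6.4}$$

A second choice of $h$ handles very small $\lambda$. With probability at least $1-1/n$, the first coordinates of the observations are more than $n^{-3}$ apart on the circle. Take $h$ to be a smooth function of $x_1$ with integral zero, equal to one at $X_{i1}$, supported within $n^{-3}$ of that point, and with $\|h\|^2\le Cn^9$. Then (6.3) gives

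$$s_i\ge cn^{-10}/\lambda\ge c\lambda^{-1/2}\quad\text{for }\lambda<n^{-20}.\tag{6.5}$$

*Step 3: comparison of scores.* Jensen's inequality and (2.3) give

$$\log P_ne^{-\hat g_\lambda}\ge-P_n\hat g_\lambda\ge-d^2/\lambda\ge-n^2/\lambda.$$

For $n^{-20}\le\lambda\le\lambda_*$, (6.4) shows that the last term of the score is at least $\alpha(e^{cL^2}-1)/n>n^{22}\ge n^2/\lambda$. For $\lambda<n^{-20}$, (6.5) shows that it is at least $\alpha s_i^4/(24n)\ge c/(n\lambda^2)>n^2/\lambda$. In both cases $\mathrm{CV}(\lambda)>1$.

Finally, $\hat\lambda>\lambda_*$ and (2.3) give $J(\hat g_{\hat\lambda})\le\|P_n\xi\|^2/\lambda_*^2=O_p(L^{10})$. $\square$

## 7. Summary and Discussion

Pseudo likelihood replaces integration by a reweighting of the sample toward $\rho$. A sample of size $n$ can be reweighted by at most $\log n$ in relative entropy, whereas reaching $\rho$ typically takes order $d$. Under A.1–A.3, this limit determines the estimate. When the path stops short, the fitted graph can be systematically wrong, and the projection ratio can look reassuring at the same time.

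Estimating $\rho$ does not change Theorem 2 if the marginals are estimated reasonably well. A product density $\hat\rho$ replaces $\xi$ by $\xi-b$, where $b=\hat\rho\xi$. Let $\hat u'_\lambda$ be the new solution and $v=\hat u'_\lambda+b-\hat u_\lambda$. Adding the inequalities of Lemma 1(i) for the two problems gives $\|v\|^2\le\langle v,b\rangle$, so $\|\hat u'_\lambda-\hat u_\lambda\|\le\|b\|$. Moreover, $\|b\|^2\le s+s^2/2$ for $s=\sum_j\|\hat\rho\phi_j\|^2$. It therefore suffices that $s=o_p(\sqrt d)$.

Leaving terms unpenalized is no remedy. Suppose the products of linear terms in the ordinary cubic spline are unpenalized, and let $h$ be the component of $\Delta$ in their span. If $\|h\|^2\ge cd$, then A.2 gives $P(h\le0)\le e^{-c'd}$ for some $c'>0$. When $\log n=o(d)$, all $h(X_i)$ are then positive with probability tending to one, and the profile functional tends to $-\infty$ along $th$. This is the convex hull obstruction described by Banzato et al. (2025).

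Our results concern exact minimizers under quadratic penalties. They do not cover the random basis approximation of GJL, the sparsity penalty of Jeon and Lin (2006), or unrestricted tuning of the weights $\theta_\beta$. The error bounds are aggregate, so they control all but $o_p(d)$ of the pairs rather than each pair. Being asymptotic in $d$, they also do not settle whether the graphs GJL reported in 6 to 12 dimensions are affected.

In practice, one can compare the fitted edge strengths with those of $P_n\xi$, which requires no fitting. Close agreement over the whole range of $\lambda$ would suggest a frozen path. Nodewise methods such as that of Dong and Wang (2022) work with one conditional density at a time, and the arguments given here do not apply to them.
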